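# INVERSE ECCENTRIC VERTEX PROBLEM ON GENERAL NETWORKS UNDER SYMMETRIC NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse eccentric vertex problem asks for a smallest change of edge lengths, within given bounds, after which a vertex $t$ is farthest from a vertex $s$. Efficient algorithms are known for trees and cycles. We ask for which norms the problem is tractable on all networks, and answer the question for the weighted version of every efficiently computable symmetric norm. Under the $l_\infty$ norm, the problem is solved in strongly polynomial time on every network. Assuming the Exponential Time Hypothesis, no other norm of this class, up to scaling, admits a polynomial algorithm. Under the same hypothesis, a polynomial time approximation scheme exists exactly when the norm is equivalent to $l_\infty$ uniformly in the dimension. A fully polynomial scheme exists exactly when the norm depends on a bounded number of largest entries.

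**Key words:** *eccentricity, inverse problem, symmetric norm, approximation scheme, Exponential Time Hypothesis*

**Mathematics Subject Classification:** *90C27, 05C85, 90C60*

## 1 Introduction

Let $G(V,E,\mathbf c)$ be a simple, connected, undirected network with $n$ vertices, $m$ edges and nonnegative lengths $\mathbf c$. Write $d_{\mathbf c}$ for its shortest path distance. A vertex $t$ is *eccentric* for $s$ if no vertex is farther from $s$. Given an origin $s$, a destination $t$, and nonnegative bounds $l_e,u_e$ and weights $w_e$, the inverse eccentric vertex problem is

$$
\begin{array}{lll}
\min & z=N\big((w_e|\hat c_e-c_e|)_{e\in E}\big)\\
\text{s.t.} & d_{\hat{\mathbf c}}(s,v)\le d_{\hat{\mathbf c}}(s,t) & \forall v\in V,\\
& c_e-l'_e\le \hat c_e\le c_e+u_e & \forall e\in E,
\end{array}\tag{1.1}
$$

where $l'_e=\min\{l_e,c_e\}$ and $N$ is a norm. We call $w_e|\hat c_e-c_e|$ the *weighted change* of $e$. The data are rational, $L$ is their encoding length, and $z^*$ is the optimal value.

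Nguyen and Chassein [18] introduced the problem under the $l_1$ norm. They solved it on trees and cycles and proved it NP-hard on cacti. Tayyebi and Aman [20] solved it on trees under the weighted $l_1$ and $l_\infty$ norms. Their hardness statements for general networks concern $l_1$, $l_2$ and the sum-type Hamming distance, but not $l_\infty$. This suggests a question that we have not found in the literature: *for which norms is the problem (1.1) tractable on all networks?*

We let $N$ be any fixed *symmetric norm*, that is, a norm on finitely supported real sequences that is invariant under permutations and sign changes. We scale it so that $N(1)=1$. Such a norm is monotone in the absolute values of the entries and lies between $l_\infty$ and $l_1$. We assume throughout that $N$ is *efficiently computable*: its value at a rational vector can be found within $2^{-b}$ in time polynomial in $b$ and the size of the vector.

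Let $N_k(\mathbf x)$ be the norm of the $k$ entries of $\mathbf x$ that are largest in absolute value, and let $\varphi(k)$ be the norm of a vector of $k$ ones. Two numbers govern the answer:

- the *rank* $r$ is the least $k$ with $N=N_k$, or $\infty$ if there is none;
- the *height* is $\Phi=\sup_k\varphi(k)$.

We have $N\le\Phi\|\cdot\|_\infty$ and $\Phi\le r$. Each of the conditions $r=1$ and $\Phi=1$ means that $N=l_\infty$.

The Exponential Time Hypothesis (ETH) [14] asserts that, for some $\delta_0>0$, 3-SAT with $\nu$ variables cannot be decided in $O(2^{\delta_0\nu})$ time. Since $z^*$ may be irrational, we also consider *$\varepsilon$-solutions*, which are feasible solutions of value at most $(1+\varepsilon)z^*$, where $0<\varepsilon\le1$. We put $T=L+\log(1/\varepsilon)$.

**Theorem 1.1.** *Let $N$ be an efficiently computable symmetric norm with $N(1)=1$. The following hold for the problem (1.1). The algorithms are unconditional. The lower bounds assume ETH and hold already on bipartite networks.*

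*(I) If $r=1$, an optimal solution can be found in strongly polynomial time.*

*(II) If $1<r<\infty$, an $\varepsilon$-solution can be found in time polynomial in $L$ and $1/\varepsilon$, and also in time $T^{O(\log T)}$. It cannot be found in time $T^{o(\log T)}$.*

*(III) If $r=\infty$ and $\Phi<\infty$, an $\varepsilon$-solution can be found in polynomial time for each fixed $\varepsilon$. It cannot be found in time $F(\varepsilon)L^{O(1)}$ for any function $F$.*

*(IV) If $\Phi=\infty$, no polynomial time algorithm achieves a constant approximation ratio.*

The four cases can be illustrated on the road pricing application of [20]. A planner who minimizes the largest change of a toll is in case (I), whatever the shape of the road network. Minimizing the sum of the two largest changes falls under (II). Giving the $i$th largest change the coefficient $2^{1-i}$ falls under (III). Every $l_p$ norm with $p<\infty$ falls under (IV). Our method also solves the problem on all networks under the bottleneck-type Hamming distance, which was proposed for further research in [20].

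Section 2 reviews related work. Section 3 treats the $l_\infty$ norm, and Section 4 gives the approximation schemes. Sections 5 and 6 deal with norms of infinite and finite rank, respectively. Section 7 concludes.

## 2 Literature review

Burton and Toint [2] initiated the study of inverse shortest path problems, and Ahuja and Orlin [1] treated inverse linear programming under $l_1$ and $l_\infty$; see [13] for a survey. When distances are compared but the paths attaining them are not prescribed, the feasible set is usually nonconvex. The inverse center problem [3] and the inverse 1-maxian problem [10] are NP-hard on general networks. Cui and Hochbaum [6] obtained a polynomial case in which all distances from one source are prescribed. In (1.1), these distances are unknown.

The closest result to ours is the $O(n^2\log n)$ algorithm of [20] for trees under $l_\infty$. It fixes a budget, lengthens the unique $s$–$t$ path as far as the budget allows, and shortens all other edges. Recent work on a related inverse optimal value problem also searches over a budget on trees [22]. We keep the budget search, but the rule for choosing the lengths fails in the presence of cycles (Example 3.6). We replace it by a test based on Dijkstra's algorithm for time-dependent networks, due to Dreyfus [7], and combine this test with Megiddo's parametric search [16].

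Several other tools are borrowed. Guessing the largest entries of a solution is common in minimum norm optimization [5]. Set cover reductions are familiar from network improvement [21], and the grouping of variables in Theorem 5.3 follows [19]. The doubling argument of Theorem 6.2 is modelled on Gusfield's bound for parametric shortest paths [12]. Lemma 6.3 adapts the recursive construction of Carstensen [4] and Mulmuley and Shah [17] (see also [9]), which was designed to produce many breakpoints.

## 3 Inverse eccentric vertex problem under the weighted $l_\infty$ norm

We first decide whether $t$ can be made eccentric by a length vector in a given box $[\mathbf a,\mathbf b]$, where $\mathbf 0\le\mathbf a\le\mathbf b$. Put $\rho(v)=d_{\mathbf b}(v,t)$. For a walk $P=(v_0,\dots,v_h)$, let $a(P)$ be its length under $\mathbf a$, and define its *slack* by

$$\sigma(P)=\min_{0\le i\le h}\{\rho(v_i)-a(v_0,\dots,v_i)\}.$$

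One may picture a fire that starts at $t$ and spreads with travel times $\mathbf b$. A runner with travel times $\mathbf a$ can follow $P$ without being overtaken exactly when $\sigma(P)\ge0$. For a concatenation of walks,

$$a(PP')=a(P)+a(P'),\qquad \sigma(PP')=\min\{\sigma(P),\,\sigma(P')-a(P)\}.\tag{3.1}$$

**Algorithm 3.1.**

**Input:** The network, the vertices $s,t$ and the box $[\mathbf a,\mathbf b]$.

**Step 1:** Compute $\rho$ by Dijkstra's algorithm. Set $\tau(s)=\rho(s)$ and $\tau(v)=-\infty$ for $v\ne s$. All vertices are unscanned.

**Step 2:** Choose an unscanned vertex $v$ with the largest label $\tau(v)$ and mark it scanned. For each unscanned neighbour $y$, if $\min\{\rho(y),\tau(v)-a_{vy}\}>\tau(y)$, assign this value to $\tau(y)$ and set $pred(y)=v$. Repeat until all vertices are scanned.

**Step 3:** If some label is negative, reject. Otherwise return

$$\hat c_{vy}=\max\{a_{vy},\,|\tau(v)-\tau(y)|\}\qquad\forall vy\in E.\tag{3.2}$$

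With Fibonacci heaps [8], the algorithm takes $O(m+n\log n)$ time.

**Lemma 3.2.** *The final labels satisfy $\tau\le\rho$ and*

$$\tau(y)\ge\min\{\rho(y),\tau(v)-a_{vy}\}\tag{3.3}$$

*for all adjacent $v,y$, with equality if $v=pred(y)$. Moreover, $\tau(v)$ is the largest slack of a walk from $v$ to $s$, and it is attained by a path.*

*Proof.* Vertices are scanned in nonincreasing order of their labels. If $y$ is scanned before $v$, then $\tau(y)\ge\tau(v)$. Otherwise Step 2 enforces (3.3). The equality and the bound $\tau\le\rho$ are immediate.

Prefixing the edge $yv$ to a walk $P$ that starts at $v$ gives slack $\min\{\rho(y),\sigma(P)-a_{vy}\}$. By induction on the number of edges, no walk from $v$ to $s$ has slack above $\tau(v)$, and the path along predecessors attains it. □

**Theorem 3.3.** *The following are equivalent.*

*(a) Some $\hat{\mathbf c}\in[\mathbf a,\mathbf b]$ makes $t$ eccentric for $s$.*

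*(b) For each $v\in V$, some $\hat{\mathbf c}\in[\mathbf a,\mathbf b]$, possibly depending on $v$, satisfies $d_{\hat{\mathbf c}}(s,v)\le d_{\hat{\mathbf c}}(s,t)$.*

*(c) $\tau(v)\ge0$ for all $v\in V$.*

*If they hold, the vector (3.2) satisfies (a).*

*Proof.* Clearly (a) implies (b). Assume (b), fix $v$, and let $P$ be a shortest path from $v$ to $s$ under the corresponding $\hat{\mathbf c}$. For each vertex $y$ of $P$, the part of $P$ from $v$ to $y$ has $\mathbf a$-length at most

$$d_{\hat{\mathbf c}}(s,v)-d_{\hat{\mathbf c}}(s,y)\le d_{\hat{\mathbf c}}(s,t)-d_{\hat{\mathbf c}}(s,y)\le d_{\hat{\mathbf c}}(y,t)\le\rho(y).$$

Thus $\sigma(P)\ge0$, which gives (c).

Assume (c). Then $0\le\tau(t)\le\rho(t)=0$. For adjacent $v,y$ we have $\rho(y)\ge\rho(v)-b_{vy}\ge\tau(v)-b_{vy}$, so (3.3) gives $\tau(y)\ge\tau(v)-b_{vy}$. By symmetry, the vector (3.2) lies in the box.

Summing (3.2) along any path shows that $d_{\hat{\mathbf c}}(s,v)\ge\tau(s)-\tau(v)$. If $v=pred(y)$, then $\tau(v)-\tau(y)\ge a_{vy}$, so $\hat c_{vy}=\tau(v)-\tau(y)$. The paths along predecessors therefore attain this bound, and

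$$d_{\hat{\mathbf c}}(s,v)=\tau(s)-\tau(v)\le\tau(s)=d_{\hat{\mathbf c}}(s,t)\qquad\forall v\in V.\qquad\square$$

To a budget vector $\mathbf x\ge\mathbf 0$ we associate the box

$$a_e=c_e-\min\{l'_e,x_e/w_e\},\qquad b_e=c_e+\min\{u_e,x_e/w_e\},\tag{3.4}$$

where $x_e/w_e=\infty$ if $w_e=0$. We call $\mathbf x$ *sufficient* if Algorithm 3.1 accepts this box. By Theorem 3.3, this means that some feasible solution of (1.1) has weighted changes at most $\mathbf x$, and the algorithm returns one. The feasible set of (1.1) is compact. Hence the set of sufficient vectors is closed and upward closed, and

$$z^*=\min\{N(\mathbf x):\mathbf x\text{ is sufficient}\}.\tag{3.5}$$

For $N=l_\infty$ we need the least number $\lambda^*$ for which $(\lambda^*,\dots,\lambda^*)$ is sufficient. First test $\lambda^-=0$ and $\lambda^+=\max_e w_e\max\{l'_e,u_e\}$. If the former is accepted, then $\lambda^*=0$. If the latter is rejected, the problem is infeasible.

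Otherwise we maintain an interval $(\lambda^-,\lambda^+)$ whose left end is rejected and whose right end is accepted. Given polynomially many numbers, we can *exclude* them from this interval by sorting and binary search, using $O(\log n)$ tests.

Exclude all numbers $w_el'_e$ and $w_eu_e$. The bounds (3.4) are then affine in $\lambda$ on the interval, and we run Algorithm 3.1 with affine functions as labels. Steps 1 and 2 perform $2n$ scans in total. Before each scan, exclude the breakpoints of the envelope of the finite unscanned labels, so that one vertex can be chosen for the whole interval. This envelope is found in $O(n\log n)$ time. The comparisons along the edges of the chosen vertex form at most two batches, and we resolve each batch by excluding its roots. Finally, exclude the roots of the labels $\tau(v)$.

The answer of Algorithm 3.1 is now constant on $(\lambda^-,\lambda^+)$. It is rejection, because $\lambda^-$ is rejected and the sufficient set is closed. Hence $\lambda^*=\lambda^+$. We used $O(n\log n)$ tests. Each tested number is a product of input numbers or the root of a signed sum of $O(n)$ functions (3.4), so it has polynomial size. This proves the following.

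**Theorem 3.4.** *Under the weighted $l_\infty$ norm, the problem (1.1) can be solved, or shown to be infeasible, on any network in strongly polynomial time $O(n(m+n\log n)\log n)$.*

**Corollary 3.5.** *Under the weighted bottleneck-type Hamming distance, where the objective is the largest weight of a modified edge, the problem can be solved on any network in $O((m+n\log n)\log n)$ time.*

*Proof.* For a threshold $\lambda$, allow the full interval on edges with $w_e\le\lambda$ and fix the other edges. Apply Algorithm 3.1 in a binary search over $\{0\}\cup\{w_e:e\in E\}$. □

**Example 3.6.** Take five edges $st,sp,pt,pv,sq$ of lengths $4,3,1,3,6$, with all bounds and weights equal to $1$. For $0\le\lambda\le1$, Algorithm 3.1 gives

$$\tau(s)=4+\lambda,\quad\tau(p)=1+\lambda,\quad\tau(t)=0,\quad\tau(v)=\tau(q)=2\lambda-2.$$

Thus $\lambda^*=1$, and (3.2) gives the lengths $5,3,2,2,5$. In any feasible solution, the vertex $q$ forces $d_{\hat{\mathbf c}}(s,t)=5$ and hence $\hat c_{sp}\ge3$. The vertex $v$ then forces $\hat c_{sp}\le3$. So $sp$ must stay strictly inside its interval $[2,4]$, whereas on a tree every edge can be moved to an end of its interval.

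## 4 Inverse eccentric vertex problem under norms of finite height

A norm of finite height is almost determined by boundedly many entries.

**Lemma 4.1.** *If $\Phi<\infty$, then for each $\varepsilon>0$ there is $K$ with $N\le(1+\varepsilon)N_K$.*

*Proof.* Let $\Omega$ be the set of nonincreasing sequences in $[0,1]$, which is compact in the product topology. The continuous functions $N(y_1,\dots,y_K)$ increase with $K$ to a function $\bar N\le\Phi$ on $\Omega$.

Fix $\mathbf y\in\Omega$ and $\eta>0$, and choose $k$ with $y_k\le\lim_i y_i+\eta$. If $\mathbf y'\in\Omega$ differs from $\mathbf y$ by at most $\eta$ in each of the first $k$ entries, then $y'_i\le y_i+2\eta$ for all $i$. Hence $\bar N(\mathbf y')\le\bar N(\mathbf y)+2\eta\Phi$, so $\bar N$ is upper semicontinuous.

The sets $\{\mathbf y:\bar N(\mathbf y)-N(y_1,\dots,y_K)<\varepsilon\}$ are therefore open. They increase with $K$ and cover $\Omega$, so one of them equals $\Omega$. For this $K$, homogeneity gives $N(\mathbf x)\le N_K(\mathbf x)+\varepsilon\|\mathbf x\|_\infty\le(1+\varepsilon)N_K(\mathbf x)$. □

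A *$K$-pattern* is a budget vector that gives values $y_1\ge\dots\ge y_K\ge0$ to $K$ distinct edges and the value $y_K$ to all others.

**Algorithm 4.2.**

**Input:** An instance of (1.1) and $\varepsilon\in(0,1]$. Take $K=r$ if $r<\infty$, and take $K$ from Lemma 4.1 otherwise. If $K>m$, use $K=m$.

**Step 1:** Compute the $l_\infty$ optimum $\lambda^*$. If the instance is infeasible, stop. If $\lambda^*=0$, return the solution found.

**Step 2:** Put $h=\varepsilon\lambda^*/\lceil\Phi\rceil$. Apply Algorithm 3.1 to every $K$-pattern whose values are multiples of $h$ not exceeding $\lceil\Phi\rceil\lambda^*+h$.

**Step 3:** Evaluate $N$ within $\varepsilon\lambda^*$ on each sufficient pattern. Return the solution belonging to the least computed value.

We have $\lambda^*\le z^*\le\Phi\lambda^*$. Take an optimal vector in (3.5), round its $K$ largest entries up to multiples of $h$, and complete them to a $K$-pattern $\mathbf x$. This pattern is tested in Step 2. It is sufficient because no entry has decreased, and

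$$N(\mathbf x)\le(1+\varepsilon)N_K(\mathbf x)\le(1+\varepsilon)(z^*+\Phi h)\le(1+\varepsilon)^2z^*.$$

Step 3 loses at most another $2\varepsilon z^*$, so the output has value at most $(1+5\varepsilon)z^*$. At most $\big(m(\lceil\Phi\rceil^2/\varepsilon+2)\big)^K$ patterns are tested. Rescaling $\varepsilon$, we obtain the following.

**Theorem 4.3.** *If $\Phi<\infty$, an $\varepsilon$-solution of (1.1) can be found in polynomial time for each fixed $\varepsilon$. If $r<\infty$, it can be found in time polynomial in $L$ and $1/\varepsilon$.*

## 5 Inverse eccentric vertex problem under norms of infinite rank

Both lower bounds of this section use the same network. Let sets $S_1,\dots,S_q$ cover a finite set $U$, and give each of them a positive weight. The vertices are $s$, $t$, the sets and the elements of $U$. The edges are as follows.

- The edge $st$ has fixed length $2$.
- Each edge $sS_i$ has length $2$, may take any length in $[1,2]$, and has the weight of $S_i$.
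- Each set is joined to each of its elements by an edge of fixed length $1$.

This network is bipartite.

**Lemma 5.1.** *A length vector within the bounds is feasible if and only if the sets with $\hat c_{sS_i}=1$ cover $U$. Its objective value is then at least the norm of the weight vector of this cover, with equality if no other edge is modified.*

*Proof.* The vertex $t$ is at distance $2$ from $s$, and every set is at distance at most $2$. All lengths are at least $1$, so an element is within distance $2$ exactly when it belongs to a set with $\hat c_{sS_i}=1$. The second statement follows from the monotonicity of $N$. □

We use a theorem of Karthik, Laekhanukit and Manurangsi [15]. Under ETH, for any computable functions $F_1,F_2$, no algorithm running in time $F_1(k)n^{o(k)}$ finds a dominating set of size at most $F_2(k)\,k$ in every $n$-vertex graph that has one of size $k$.

**Theorem 5.2.** *Assume ETH. If $\Phi=\infty$, the problem (1.1) has no polynomial time approximation algorithm with a constant ratio, even on bipartite networks with unit weights.*

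*Proof.* Suppose an algorithm has integer ratio $\alpha$. Apply it to the network whose sets are the closed neighbourhoods of a graph, with unit weights. If the graph has a dominating set of size $k$, Lemma 5.1 yields a dominating set $I$ with $\varphi(|I|)\le\alpha\varphi(k)\le\alpha k$. The function $\varphi$ is nondecreasing, unbounded and computable, so we can compute from $k$ an integer $k'$ with $\varphi(k')>\alpha k$. Then $|I|<k'$, contradicting [15]. □

The same proof applies to the sum-type Hamming distance. Lemma 5.1 also gives an independent proof of the strong NP-hardness statements in [20, Theorem 5.2 and Corollary 5.3]. The reduction printed there joins each literal to its negation by a path of length zero, and we do not rely on it.

**Theorem 5.3.** *Assume ETH. If $r=\infty$, no algorithm finds $\varepsilon$-solutions of (1.1) in time $F(\varepsilon)L^{O(1)}$ for any function $F$, even on bipartite networks.*

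*Proof.* Suppose an algorithm runs in time $F(\varepsilon)L^C$. Since $r=\infty$, there are arbitrarily large $k$ with $N_{k+1}\ne N_k$. Fix such a $k$. By continuity, there are rationals $z_1\ge\dots\ge z_{k+1}>0$ and $\varepsilon>0$ with

$$(1+\varepsilon)N(z_1,\dots,z_k)<N(z_1,\dots,z_{k+1}).\tag{5.1}$$

Given a 3-SAT formula with $\nu$ variables, split the variables into $k$ nearly equal groups. Let $U$ consist of the clauses and the numbers $1,\dots,k$. For each assignment to group $i$, create a set of weight $z_i$ containing $i$ and the clauses satisfied by that assignment.

Every cover uses a set from each group. A cover with exactly $k$ sets exists if and only if the formula is satisfiable, and its value is $N(z_1,\dots,z_k)$. Every larger cover has value at least $N(z_1,\dots,z_{k+1})$. By (5.1) and Lemma 5.1, an $\varepsilon$-solution decides satisfiability. The total time is $2^{O(C\nu/k)}\nu^{O(1)}$, where the constant in the first exponent is absolute. For large $k$ this contradicts ETH. □

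## 6 Inverse eccentric vertex problem under norms of finite rank

Throughout this section, $1<r<\infty$. Such a norm cannot count more than $r$ modified edges, so the reductions of Section 5 do not apply. We begin with the upper bound.

Say that the pair $(a(P),\sigma(P))$ *dominates* a different pair $(a(P'),\sigma(P'))$ if $a(P)\le a(P')$ and $\sigma(P)\ge\sigma(P')$.

**Lemma 6.1.** *For a fixed box and vertices $v,v'$, the walks from $v$ to $v'$ with at most $h$ edges give at most $n(h+1)$ undominated pairs.*

*Proof.* Let $P$ give an undominated pair. Split it as $P_1P_2$ at a position where the minimum defining $\sigma(P)$ is attained, and let $y$ be the vertex there. Then $\sigma(P)=\sigma(P_1)=\rho(y)-a(P_1)$.

Suppose a walk $P_1'$ from $v$ to $y$ has as many edges as $P_1$ and larger slack. Then $a(P_1')\le\rho(y)-\sigma(P_1')<a(P_1)$, so by (3.1) the pair of $P_1'P_2$ dominates that of $P$. This is impossible. Hence $\sigma(P)$ is determined by $y$ and the number of edges of $P_1$. Distinct undominated pairs have distinct slacks, which gives the bound. □

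**Theorem 6.2.** *An $\varepsilon$-solution of (1.1) can be found in time $n^{O(\log n)}T^{O(1)}$.*

*Proof.* First, condition (c) of Theorem 3.3 can be checked in $O(\log n)$ rounds, each consisting of additions, subtractions and polynomially many simultaneous comparisons. One round resolves the minima in (3.4). Repeated squaring computes $\rho$ in $O(\log n)$ rounds. Next we list the undominated pairs for all $v,v'$ and $h=1,2,4,\dots$. By (3.1), the lists for $2h$ are obtained by concatenating entries of the lists for $h$ and discarding dominated and repeated pairs. This takes two rounds, whose size is polynomial by Lemma 6.1. Once $h\ge n-1$, the lists contain the values $\tau(v)$, and one more round finds their signs.

As in Algorithm 4.2, we may assume that the instance is feasible and $\lambda^*>0$. Put $K=\min\{r,m\}$. Raising all entries of an optimal budget outside its $K$ largest to the $K$th largest value does not change its norm. So some $K$-pattern is optimal. For each of the at most $m^K$ choices of edges, we must minimize $N(\mathbf y)$ over the sufficient patterns in the polytope $r\lambda^*\ge y_1\ge\dots\ge y_K\ge0$.

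Run the above test with affine functions of $\mathbf y$. In each round, divide each current cell according to the signs of the comparisons. The dimension is bounded, so a cell splits into $n^{O(1)}$ convex cells, which can be listed in polynomial time. We finish with $n^{O(\log n)}$ cells, each with a description of polynomial size and a constant answer.

The closure of an accepted cell is a rational polytope of sufficient patterns. On each such polytope, minimize the convex function $N(\mathbf y)$ within $\varepsilon\lambda^*/3$ by the ellipsoid method [11]. Compare the results to the same accuracy and apply Algorithm 3.1 to the best one. □

For the lower bound, we encode a truth assignment in the common size of many weighted changes. This needs two lemmas, one about paths and one about the norm. In a *layered* digraph, each arc goes from one layer to the next, and the first and last layers consist of the source and the sink.

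**Lemma 6.3.** *From a 3-SAT formula with $\nu$ variables, one can construct in time $2^{O(\sqrt\nu)}$ a layered digraph $D$, with all vertices reachable from the source, and two systems of arc lengths $f_e(\theta),g_e(\theta)$. The lengths are affine in $\theta$ and have integer coefficients of $\nu^{O(1)}$ bits. The corresponding source–sink distances satisfy $f(\theta)\ge g(\theta)$ for all real $\theta$, and:*

*(a) if the formula is satisfiable, then $f(\theta)=g(\theta)$ for some $\theta\in[0,1]$;*

*(b) otherwise, $f(\theta)\ge g(\theta)+1$ for all $\theta\in[0,1]$.*

*Proof.* We may assume that there are $O(\nu^3)$ clauses. The proof has three parts.

*Part 1: Digits.* Put $k=\lceil\sqrt\nu\rceil$, $B=2^k$, $Q=4B$ and $J=\{0,\dots,B-1\}$. Split the variables into $k$ groups of size at most $k$, so that the bits of a sequence in $J^k$ specify an assignment.

Say that $\theta$ *has digits* $j_1,\dots,j_q\in J$ if, for each $p\le q$, the number $j_p$ is a nearest element of $J$ to both $\xi_p-\frac14$ and $\xi_p+\frac14$, where

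$$\xi_p=Q^p\theta-\sum_{i<p}Q^{p-i}j_i.$$

Expanding the squares in these two conditions gives

$$(\xi_p-\delta)^2-(\xi_p-j_p)^2\ge\tfrac12|\delta-j_p|\ge\tfrac12\qquad\forall\delta\in J\setminus\{j_p\}.\tag{6.1}$$

Every sequence in $J^k$ occurs as the digits of $\theta=\sum_p j_pQ^{-p}\in[0,1]$, because then $0\le\xi_p-j_p\le(B-1)/(Q-1)<\frac14$.

*Part 2: Reading a digit.* A *program* is a sequence of steps acting on an integer register. A *run* chooses, in each step, an increment from a set prescribed for that step, either $J$ or $-J$. It pays a cost that is affine in $\theta$ and depends on the step, the register value and the increment. The *mirror* $\bar A$ of a program $A$ is obtained by negating all register values and increments.

Put $R=3^kB$, $Z=2kQ^kR^2$ and $M=4Z+1$. For $q\le k$ and $\beta\in\{0,\pm\frac14\}$, define $A_q^\beta$ recursively, writing $A_p=A_p^0$:

1. Call $A_1,\dots,A_{q-1}$.
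2. Add some $\delta\in J$ to the register, at cost $\delta^2-2\delta(Q^q\theta+\beta)$.
3. Call $\bar A_{q-1},\dots,\bar A_1$.

The costs inside each call are multiplied by $M$. In addition, a call of $A_p$ or $\bar A_p$ that takes the register from $y$ to $y'$ pays the *toll* $Q^{q-p}(y^2-y'^2)$. Its two terms are charged to the first and last steps of the call.

The program $A_q^\beta$ has $3^{q-1}$ steps. Its coefficients are half-integers of absolute value $2^{O(k^3)}$. Call a starting value $y$ *allowed* if $|y|+3^{q-1}B\le R$. From such a value, the register stays in $[-R,R]$, every call starts at a value allowed for it, and the $2(q-1)$ tolls have total absolute value at most $Z$.

Suppose that $\theta$ has digits $j_1,\dots,j_{q-1}$. We prove the following for allowed starting values, by induction on $q$.

(i) The total increments of the cheapest runs of $A_q^\beta$ are exactly the elements of $J$ nearest to $\xi_q+\beta$.

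(ii) If $\theta$ also has a $q$th digit $j_q$, the minimum cost of $A_q$ is independent of the starting value, and every run with total increment other than $j_q$ costs at least $\frac12$ more.

Call a run *regular* if, for each $p<q$, the call of $A_p$ adds $j_p$ and the call of $\bar A_p$ subtracts $j_p$. Its total increment is then $\delta$. If the call of $A_p$ starts at $y$, the two tolls with index $p$ sum to

$$Q^{q-p}\big[y^2-(y+j_p)^2+(y+j_p+\delta)^2-(y+\delta)^2\big]=2\delta\,Q^{q-p}j_p.$$

By induction, all calls can attain their minimum costs in a regular run. Hence the cheapest regular run with a given $\delta$ costs $(\xi_q+\beta-\delta)^2$ plus a term independent of $\delta$ and of the starting value.

An irregular run with the same $\delta$ pays at least $M/2$ more inside the calls and saves at most $2Z$ in tolls. It therefore costs at least $\frac12$ more. This proves (i), and (ii) follows from (6.1).

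*Part 3: Testing the digits.* A *reading* runs a program from register value $0$, and its *result* is the final value. Perform the following tests in sequence.

- For each $q\le k$, read $A_q^{-1/4}$ and $A_q^{1/4}$. The test passes if the results agree.
- For each clause, read $A_q$ for the at most three groups $q$ containing its variables. The test passes if the results belong to $J$ and satisfy the clause.

The vertices of $D$ are the reachable states. A state consists of the position in this sequence of steps, the register value, and the earlier results of the current test. The arcs are the steps. After each reading, an extra step of cost zero stores the result and resets the register. At the end of a test, this step instead clears both the register and the stored results. There are $2^{O(k)}$ layers, each with at most $(2R+1)^3$ states.

Let $g_e$ be the cost of the step $e$. Let $f_e=g_e+1$ if $e$ ends a failed test, and $f_e=g_e$ otherwise. Then $f\ge g$. The readings can be chosen independently, so $f(\theta)=g(\theta)$ exactly when all tests can be passed using only cheapest runs.

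If this happens, (i) and the first $k$ tests show successively that $\theta$ has $k$ digits. By (ii), the remaining tests show that these digits satisfy the formula. Conversely, if the digits of $\theta$ encode a satisfying assignment, (i) provides cheapest runs that pass every test.

Finally, double all lengths, so that all path lengths have integer coefficients bounded in absolute value by an integer $W=2^{O(k^3)}$. The minimum of $f-g$ on $[0,1]$ is attained at an endpoint or where two path lengths cross. Such a point has denominator at most $2W$, so a positive minimum is at least $1/(2W)$. Multiplying all lengths by $2W$ gives (b). □

For $\mu,\lambda\ge0$, put $\psi(\mu,\lambda)=N(\mu,\lambda,\dots,\lambda)$, with $r$ copies of $\lambda$. Further copies do not change this value. The next lemma finds an almost straight piece of the curve $\psi=1$.

**Lemma 6.4.** *Given a rational $\gamma\in(0,1)$, one can compute in polynomial time rationals $0<\lambda_0<\lambda_1$, $\mu_0>\mu_1>0$ and $\varepsilon>0$ with the following property. If $\lambda_\theta=(1-\theta)\lambda_0+\theta\lambda_1$ and $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$, then*

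$$\psi(\mu_\theta,\lambda_\theta)\le1,\qquad\psi\big(\mu_\theta+\gamma(\mu_0-\mu_1),\lambda_\theta\big)\ge1+\varepsilon\qquad\forall\theta\in[0,1].$$

*Proof.* For $0\le\lambda\le1/\Phi$, let $\chi(\lambda)=\max\{\mu\ge0:\psi(\mu,\lambda)\le1\}$. This function is concave, continuous and nonincreasing, and $\chi(0)=1$. Averaging the cyclic shifts of the $r$-tuple $(\mu,\lambda,\dots,\lambda)$ gives

$$\psi(\mu,\lambda)\ge\Phi\,\frac{\mu+(r-1)\lambda}{r}.$$

Together with $\psi(1,1)=\Phi$, this yields $\chi(1/\Phi)=1/\Phi$. This number is less than $1$ because $r>1$.

Fix rationals $0<\alpha<\alpha'<1/\Phi$ with $\chi(\alpha)<1$. By concavity, all difference quotients of $\chi$ on $[\alpha,\alpha']$ lie in $[-C,-1/C]$ for a constant $C$. Fix also a rational $0<\zeta\le1-\Phi\alpha'$. For $\lambda\in[\alpha,\alpha']$, the convex function $\psi(\cdot,\lambda)$ is at most $1-\zeta$ at $0$ and equals $1$ at $\chi(\lambda)\le1$. Therefore

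$$|\psi(\mu,\lambda)-1|\ge\zeta\,|\mu-\chi(\lambda)|\qquad\forall\mu\ge0.\tag{6.2}$$

In particular, bisection computes $\chi(\lambda)$ in time polynomial in the size of $\lambda$ and the number of bits required.

Cut $[\alpha,\alpha']$ into $2^{q+1}+1$ pieces of equal length $\eta$, numbered from $0$. Let $\omega_i$ be the slope of the chord of $\chi$ on piece $i$, and compute approximations $\tilde\omega_i$ within $2^{-q}$ as they are needed. Starting from the index range $[0,2^{q+1}]$, halve the range $q$ times, always keeping a half across which $\tilde\omega$ drops least. The final range $[i-1,i+1]$ satisfies

$$\omega_{i-1}-\omega_{i+1}\le(C+4)2^{-q}.$$

Let $[\lambda_0,\lambda_1]$ be piece $i$. All difference quotients on it lie between $\omega_{i+1}$ and $\omega_{i-1}$, so $\chi$ exceeds its chord there by at most $(C+4)2^{-q}\eta$. Choose $\mu_0,\mu_1$ to approximate $\chi(\lambda_0),\chi(\lambda_1)$ from below within $2^{-q}\eta$. Then, for $\theta\in[0,1]$,

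$$0\le\chi(\lambda_\theta)-\mu_\theta\le(C+5)2^{-q}\eta,\qquad\mu_0-\mu_1\ge(1/C-2^{-q})\eta.$$

For a suitable $q=\log_2(1/\gamma)+O(1)$, we obtain $\mu_0>\mu_1>0$ and $\chi(\lambda_\theta)-\mu_\theta\le\gamma(\mu_0-\mu_1)/2$. By (6.2), we may take $\varepsilon=\zeta\gamma(\mu_0-\mu_1)/2$. □

**Theorem 6.5.** *Assume ETH. If $1<r<\infty$, no algorithm finds $\varepsilon$-solutions of (1.1) in time $T^{o(\log T)}$, even on bipartite networks.*

*Proof.* Given a 3-SAT formula, take $D$ from Lemma 6.3. Let $H$ be the number of arcs on a source–sink path, and let $\kappa$ be the least integer exceeding the absolute values of all slopes of the $f_e$ and $g_e$. Apply Lemma 6.4 with $\gamma=1/(2H\kappa)$, and put $w_0=\gamma(\mu_0-\mu_1)$.

For $\lambda\in[0,\lambda_1]$, write $\theta=(\lambda-\lambda_0)/(\lambda_1-\lambda_0)$ and define

$$a_e(\lambda)=\Lambda+f_e(\theta)-\kappa\theta,\qquad b_e(\lambda)=\Lambda+g_e(\theta)+\kappa\theta.$$

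Here $\Lambda=(2H+2)Y$, where $Y\ge1$ bounds $|f_e(\theta)-\kappa\theta|$ and $|g_e(\theta)+\kappa\theta|$ on this range. The functions $a_e$ strictly decrease and the functions $b_e$ strictly increase. Construct the network as follows.

- Take undirected copies $D_i^-$ and $D_i^+$ of $D$ for $i=1,\dots,r$. Identify all sources into $s$, and identify the sinks of the $D_i^+$ into a vertex $t'$.
- In $D_i^-$, put $c_e=a_e(0)$, $u_e=0$, $l_e=a_e(0)-a_e(\lambda_1)$ and $w_e=\lambda_1/l_e$.
- In $D_i^+$, put $c_e=b_e(0)$, $l_e=0$, $u_e=b_e(\lambda_1)-b_e(0)$ and $w_e=\lambda_1/u_e$.
- Let $\Gamma$ be the sum of $c_e+u_e$ over all these edges. Join $t'$ to $t$ by an edge $e_0$ of length $\Gamma$ and weight $w_0$, with $l_{e_0}=0$ and $u_{e_0}=\mu_0/w_0$.
- Join the sink of $D_i^-$ to a new vertex $v_i$ by an edge of fixed length $\Gamma+\mu_0/w_0$.

The network is bipartite. A weighted change $\lambda$ gives an edge the length $a_e(\lambda)$ in $D_i^-$ and $b_e(\lambda)$ in $D_i^+$. Every vertex of a copy is within distance $\Gamma$ of $s$, so only the $v_i$ can be farther than $t$. Since $(H+1)(\Lambda-Y)>H(\Lambda+Y)$, a shortest source–sink path in a copy has $H$ edges and is therefore a directed path of $D$.

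Suppose all edges of the copies have weighted change $\lambda$ and $e_0$ has weighted change $\mu$. Then

$$d_{\hat{\mathbf c}}(s,v_i)-d_{\hat{\mathbf c}}(s,t)=f(\theta)-g(\theta)-2H\kappa\theta+\frac{\mu_0-\mu}{w_0}.\tag{6.3}$$

Since $2H\kappa w_0=\mu_0-\mu_1$, the right side is nonpositive exactly when

$$\mu\ge\mu_0-\theta(\mu_0-\mu_1)+w_0\big(f(\theta)-g(\theta)\big).\tag{6.4}$$

If the formula is satisfiable, choose $\theta\in[0,1]$ with $f(\theta)=g(\theta)$. The choice $\lambda=\lambda_\theta$, $\mu=\mu_\theta$ respects the bounds and satisfies (6.4). Hence $z^*\le\psi(\mu_\theta,\lambda_\theta)\le1$.

Now suppose the formula is unsatisfiable, and take any feasible solution. Let $\mu$ be the weighted change of $e_0$. For each $i$, consider the largest weighted change in $D_i^-\cup D_i^+$, and let $\lambda$ be the least of these $r$ numbers. At least $r$ edges other than $e_0$ have weighted change at least $\lambda$, so the objective value is at least $\psi(\mu,\lambda)$.

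For an index $i$ attaining $\lambda$, the lengths in $D_i^-$ are at least $a_e(\lambda)$ and those in $D_i^+$ are at most $b_e(\lambda)$. The left side of (6.3) is therefore at least the right side, and feasibility implies (6.4).

We have $\theta\le1$ because $\lambda\le\lambda_1$. We also have $\theta\ge0$, by (6.4), $f\ge g$ and $\mu\le\mu_0$. Lemma 6.3(b) now gives $\mu\ge\mu_\theta+\gamma(\mu_0-\mu_1)$. By Lemma 6.4, the objective value is at least $1+\varepsilon$.

Thus an algorithm for $(\varepsilon/2)$-solutions decides the formula: it suffices to check the feasibility of its output and evaluate the objective within $\varepsilon/5$. The instance is built in time $2^{O(\sqrt\nu)}$, and $\log(1/\varepsilon)=\nu^{O(1)}$. So $T=2^{O(\sqrt\nu)}$, and a running time of $T^{o(\log T)}$ would decide 3-SAT in time $2^{o(\nu)}$. □

This completes the proof of Theorem 1.1. Part (I) is Theorem 3.4. Part (II) follows from Theorems 4.3, 6.2 and 6.5, part (III) from Theorems 4.3 and 5.3, and part (IV) from Theorem 5.2.

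## 7 Conclusion and further research

Within any box of edge lengths, a destination can be made eccentric as soon as each other vertex, taken separately, can be made no farther from the origin. This gives strongly polynomial algorithms on all networks under the weighted $l_\infty$ norm and the bottleneck-type Hamming distance. Assuming ETH, $l_\infty$ is, up to scaling, the only efficiently computable symmetric norm with a polynomial algorithm, and the rank and height of any other such norm determine which approximation schemes exist.

The lower bounds in cases (II) and (III) use edge weights, and we do not know whether they persist for unit weights. It also remains to find the best approximation ratio in case (IV). Theorem 3.4 gives the ratio $\varphi(m)$, which is $m^{1/p}$ for the $l_p$ norm.
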